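# Model-free Online Learning for Deep State-Space Models: Layerwise Forgetting and Sharp Subpolynomial Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction against deep sequence models, in which stable linear filters, or attention layers with a linear position bias, alternate with analytic nonlinearities. Efficient predictors with polylogarithmic regret are known for one linear layer. For stacks of unrestricted width, the available rates correspond to regret that is polynomial in the horizon $N$. We show that for $L$ memory layers, bounded weights and a finite input alphabet, the minimax regret is $\exp\big((\Gamma+o(1))(\log N)^{L/(L+1)}\big)$. The constant $\Gamma$ is explicit and depends only on the depth, the alphabet size and the decay rate of the memory. A polynomial-time algorithm attains this rate without knowing the model. It applies the lag-wise forgetting of Qian and Zheng once per layer, inside a single ridge regression.

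## 1 Introduction

Cascades of linear dynamics and static nonlinearities are a standard model of sequential data. In system identification they include the Wiener and Hammerstein structures [1]. In machine learning they appear as deep state-space models [2]. Transformers with a linear position bias (ALiBi) [3] are a close relative. Fitting any of these models is a nonconvex problem.

Existing guarantees follow two routes. The *parametric* route searches over the weights. For a fixed architecture with $P$ parameters, exponential weighting on a grid [4] gives regret $O(P\log N)$ in time $N^{O(P)}$. Norm-based bounds for deep state-space models [5] give the statistical rate $N^{-1/2}$ but no efficient learner.

The *improper* route solves a convex problem over a larger class. It has been very successful for one linear layer [6–9]. The sharp $\log^2N$ regret of an exponentially decaying filter with a logistic link was found recently [10]. Spectral filters have been stacked in practice [11], but their guarantee concerns a single layer. Compositional kernels learn feedforward networks at the rate $N^{-1/2}$ [12]. To our knowledge, it has remained open whether stacked models admit an efficient predictor with regret $N^{o(1)}$, and how the optimal regret depends on depth.

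**Table 1: Guarantees for related models.** The first four rows use stochastic data.

| Work | Model | Guarantee | Polynomial time |
|---|---|---|---|
| Qian and Zheng [8] | Kalman filter | regret $O(\log^3N)$ | yes |
| Aggarwal [10] | one filter, logistic link | regret $\Theta(\log^2N)$ | yes |
| Zhang et al. [12] | feedforward network | excess risk $O(N^{-1/2})$ | yes |
| Rácz et al. [5] | deep state-space model | generalization gap $O(N^{-1/2})$ | no algorithm |
| This paper | $L$ memory layers, any width | regret $e^{(\Gamma+o(1))(\log N)^{L/(L+1)}}$, optimal | yes |

The main obstacle is the size of the regression. A nonlinear function of the last $\Theta(\log N)$ inputs has polynomially many coefficients. Qian and Zheng [8] observed that the regression for a Kalman filter is imbalanced across lags. They corrected this by discounting the lags while keeping all the data. We carry their idea to interactions between lags, where it reduces the effective dimension from polynomial to subpolynomial. We make two contributions.

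- **An algorithm.** Online Prediction with Layerwise Forgetting (`OPLF`) is a generalized ridge regression. It discounts each interaction according to the cheapest way of routing it through $L$ layers. Its kernel obeys a one-line recursion.
- **Matching bounds.** We determine the logarithm of the minimax regret, including its leading constant, at every depth. We also show that ReLU activations or input-dependent transition matrices force polynomial regret.

Several ingredients have precedents. Decaying Volterra kernels appear in [13, 14], and our recursion resembles that of tree kernels [15]. Anisotropic approximation of analytic functions [16] is closely related to the case $L=1$. The trade-off between height and length for trees on a line is studied in [17]. Lemma 4 is a quantitative form of the Wiener–Lévy argument.

Section 2 states the problem, Section 3 the algorithm and Section 4 the guarantees. Section 5 gives examples and Section 6 concludes. Complete proofs are in the appendix.

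## 2 Preliminaries and Problem Formulation

### 2.1 Background on Deep Sequence Models

Inputs are letters in $\{0,\dots,A-1\}$, with $A\ge2$. A *history* is a sequence $x=(x_0,x_1,\dots)$, where $x_j$ is the letter at lag $j$. A *signal* is a real function of the history. The delay operator is $(U^jh)(x)=h(x_j,x_{j+1},\dots)$.

Fix $\rho\in(0,1)$, $B\ge1$ and a finite list of activations. A network starts from signals that depend only on $x_0$ and are bounded by $B$. It then applies finitely many of the following operations.

1. **Affine map:** $b+\sum_iw_ih_i$, where $|b|+\sum_i|w_i|\le B$.
2. **Gate:** the product $hh'$.
3. **Activation:** $\sigma(h)$, for $\sigma$ in the list.
4. **Stable filter:** $\sum_{j\ge0}\sum_ig_{j,i}U^jh_i$, where $\sum_i|g_{j,i}|\le B\rho^j$.
5. **Attention with linear bias:** for $0<\beta\le\rho$ and $\sum_i|w_i|\le B$,
$$\frac{\sum_{j\ge0}\beta^je^{a_j}\,U^jh''}{\sum_{j\ge0}\beta^je^{a_j}},\qquad a_j=\sum_iw_i\,h_i\,U^jh_i'.$$

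We call operations 4 and 5 *memory layers*. For integers $L,H\ge1$, let $\mathcal F_L$ consist of the outputs of networks in which every path has at most $H$ operations and at most $L$ memory layers. Widths, state dimensions and numbers of heads are unrestricted.

**Assumption 1.** Each activation $\sigma$ is real analytic on an open interval containing a closed, possibly unbounded, interval $I_\sigma$. It is applied only to signals with values in $I_\sigma$.

This allows tanh, the logistic function, softplus, SiLU and GELU. It also allows $(z+\epsilon)^{-1/2}$ on $[0,\infty)$, as used in normalization layers.

### 2.2 Model-free Prediction and Regret

At time $t$ the learner sees a letter $u_t$, predicts $\tilde y_t$, and then sees $y_t\in[-1,1]$. Both sequences are arbitrary. With the padded history $X_t=(u_t,\dots,u_1,0,0,\dots)$, the regret is
$$\mathcal R_N=\sum_{t=1}^N(y_t-\tilde y_t)^2-\inf_{f\in\mathcal F_L}\sum_{t=1}^N\big(y_t-f(X_t)\big)^2.$$
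The minimax regret $\mathcal R_N^*$ is the infimum over learners of the worst-case value of $\mathcal R_N$.

The next assumption is used only for lower bounds.

**Assumption 2.** We have $H\ge4L+1$. Some activation $\sigma$ satisfies $[-1,1]\subset I_\sigma$ and, for a constant $C$,
$$|\sigma^{(k)}(0)|+|\sigma^{(k+1)}(0)|\ge(k+1)^{-Ck}\qquad(k\ge1).$$

The Taylor series of tanh and of the Gaussian density show that each of the five named activations has this property.

### 2.3 Depth and Imbalance

A *pattern* $p$ is a history with finite support $S(p)=\{j:p_j\neq0\}$. Its feature is
$$e_p(x)=\prod_{j\in S(p)}\mathbf 1\{x_j=p_j\}.$$
We will expand networks as $f=\sum_pf_pe_p$, which is a Volterra series.

Consider first one filter followed by an activation. Every lag passes through the filter separately, so an interaction among the lags in $S$ is attenuated by $\rho^{\sum_{j\in S}j}$. With two filters, nearby lags can be multiplied first and then delayed together, and the group pays for its delay only once. The following definition records these savings.

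A *tree of height $\ell$* is a finite rooted tree whose leaves all lie $\ell$ edges below the root. Each vertex has an integer position. The root is at $0$, and positions do not decrease from parent to child. The *length* $|\tau|$ of a tree $\tau$ is the sum of the position increments over its edges. Define
$$c_\ell(S)=\min\{|\tau|:\tau\text{ has height }\ell\text{ and its set of leaf positions is }S\}.$$
We set $c_\ell(\emptyset)=0$, and $c_\ell(S)=\infty$ if no such tree exists. In particular $c_1(S)=\sum_{j\in S}j$. We abbreviate $c_\ell(S(p))$ to $c_\ell(p)$.

## 3 Online Prediction with Layerwise Forgetting

### 3.1 Balanced Regression in Every Layer

Choose a forgetting factor $\gamma\in(0,1)$. For times $t,t'\ge1$, define
$$k_0(t,t')=\mathbf 1\{u_t=u_{t'}\ne0\},\qquad k_{\ell+1}(t,t')=\prod_{j=0}^{\min(t,t')-1}\Big(1+\gamma^{2j}k_\ell(t-j,t'-j)\Big)-1.\tag{1}$$
Let $K_t$ be the $t\times t$ matrix with entries $1+k_L(\cdot,\cdot)$. We use this kernel in the Vovk–Azoury–Warmuth forecaster [18].

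> **Algorithm 1: `OPLF`.** Input: $L$ and $\gamma$. For $t=1,2,\dots$:
>
> 1. Observe $u_t$ and compute the last column $\mathbf k_t$ of $K_t$ by (1).
> 2. Predict $(y_1,\dots,y_{t-1},0)(I+K_t)^{-1}\mathbf k_t$, clipped to $[-1,1]$.
> 3. Observe $y_t$.

With a Cholesky update, step $t$ takes $O(Lt^2)$ arithmetic operations.

**Remark 1 (Relation to linear forgetting).** The first-order part of (1) is $\sum_j\gamma^{2j}k_\ell(t-j,t'-j)$. For $\ell=0$, this is the inner product of the rescaled regressors of [8], applied to letter indicators. The product adds interactions, and the recursion repeats the rescaling in each layer. ∎

### 3.2 Inductive Bias from Layerwise Forgetting

Call a tree *reduced* if siblings have distinct positions. Let $\pi_\gamma(S)$ be the sum of $\gamma^{2|\tau|}$ over reduced trees of height $L$ with leaf set $S$, and put $\pi_\gamma(\emptyset)=1$. Expanding the product in (1) chooses the positions of the root's children. Induction therefore gives
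$$1+k_L(t,t')=\sum_p\pi_\gamma(S(p))\,e_p(X_t)\,e_p(X_{t'}).\tag{2}$$
Thus `OPLF` penalizes the Volterra coefficients by $\sum_pf_p^2/\pi_\gamma(S(p))$.

Merging siblings at equal positions does not increase length, so
$$\pi_\gamma(S)\ge\gamma^{2c_L(S)}.\tag{3}$$
The total mass $m(\gamma)=\sum_S\pi_\gamma(S)$ is finite for every $\gamma<1$. Indeed, it equals $1+m_L$, where $m_0=1$ and $m_{\ell+1}=\prod_{j\ge0}(1+\gamma^{2j}m_\ell)-1$. Comparing tree by tree gives, for $\gamma<\eta<1$,
$$\sum_{S:\,c_L(S)>W}\pi_\gamma(S)\le(\gamma/\eta)^{2W}m(\eta).\tag{4}$$

## 4 Subpolynomial Regret of the `OPLF` Algorithm

### 4.1 A Sharp Regret Bound

For $r\in(0,1)$, put
$$\kappa_L=\frac1{L!}\int_0^\infty\log^L\!\big(1+(A-1)e^{-z}\big)\,dz,\qquad \Gamma_L(r)=\frac{(L+1)\,\kappa_L^{1/(L+1)}}{\big(2L\log(1/r)\big)^{L/(L+1)}}.$$
All limits below are taken as $N\to\infty$ with the class fixed.

**Theorem 1.** Suppose Assumption 1 holds, and let $\gamma\in(\rho,1)$. Uniformly over all data sequences, `OPLF` satisfies
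$$\mathcal R_N\le\exp\Big(\big(\Gamma_L(\gamma)+o(1)\big)(\log N)^{L/(L+1)}\Big).$$

**Theorem 2.** Under Assumptions 1 and 2,
$$\lim_{N\to\infty}\frac{\log\mathcal R_N^*}{(\log N)^{L/(L+1)}}=\Gamma_L(\rho).$$
A single algorithm attains this limit for all such classes. It is given neither $N$ nor any parameter of the class, and it uses polynomially many arithmetic operations per step.

Each additional memory layer therefore raises the exponent of $\log N$. Larger weight bounds, further static layers and attention leave even the leading constant unchanged.

**Remark 2 (Scope).** The lower-order terms depend on the class and can be very large, so these results describe growth in $N$ only. The lower bound uses widths that grow with $N$. It does not conflict with the $O(P\log N)$ bound for one fixed architecture. ∎

### 4.2 Proof Sketches

**Step 1: Count the relevant interactions.** Let $D_L(W)$ be the number of patterns with $c_L(p)\le W$. Cutting trees into intervals gives a recursion for their generating function, and hence the asymptotics of $\log D_L(W)$ (Appendix A).

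**Step 2: Bound the regularization error.** Every network satisfies $\sum_p|f_p|\gamma^{-c_L(p)}\le C$. Memory layers raise the tree height by one, while static operations preserve it (Appendix B).

**Step 3: Bound the accumulation error.** By (4), only patterns with cost up to about $W=\log N/(2\log(1/\gamma))$ contribute substantially to the log-determinant (Appendix C).

**Step 4: Match the bound.** A network can compute any pattern of cost at most $W$ with amplitude $\rho^We^{-o(W)}$. If this is well above $N^{-1/2}$, random labels force regret $D_L(W)/2$ (Appendix D).

## 5 Examples

For binary inputs, $\kappa_1=\pi^2/12$ and $\kappa_2=\zeta(3)/8$. With $W=\log N/(2\log(1/\rho))$, Theorem 2 reads
$$\log\mathcal R_N^*\sim\pi\sqrt{W/3}\quad(L=1),\qquad \log\mathcal R_N^*\sim\tfrac32\,\zeta(3)^{1/3}(W/2)^{2/3}\quad(L=2).$$
The first expression is the classical growth rate for partitions into distinct parts.

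Two natural changes to the model destroy the subpolynomial rate.

**Proposition 1.** Let $L=1$ and $H\ge5$. Suppose we allow either

- the ReLU activation, or
- memory layers $s_t=M(u_t)s_{t-1}+b(u_t)$ with $\|M(u)\|_2\le\rho$ and $\|b(u)\|_2\le1$.

Then $\mathcal R_N^*\ge N^c$ for some $c>0$ and all large $N$.

For real inputs, the exponent $L/(L+1)$ persists.

**Theorem 3.** Let the inputs lie in $[-1,1]^d$, and take their coordinates as the initial signals. Under Assumptions 1 and 2, there are $c,C>0$ such that, for large $N$,
$$c(\log N)^{L/(L+1)}\le\log\mathcal R_N^*\le C(\log N)^{L/(L+1)}\log\log N.$$
A polynomial-time algorithm attains the upper bound.

Both statements are proved in Appendix E.

## 6 Conclusion

Discounting lags once per layer turns prediction against a deep sequence model into a ridge regression of subpolynomial effective dimension. For finite alphabets, the resulting regret is optimal up to lower-order terms in its logarithm. For real inputs, a factor $\log\log N$ remains between the bounds on the logarithm. Diagonal input-dependent transitions are also left open, since the construction for Proposition 1 uses non-diagonal matrices.

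# Appendix

Appendix A counts patterns, and Appendix B bounds the coefficients of networks. Appendices C and D prove Theorems 1 and 2. Appendix E proves the results of Section 5.

**Notation.** Constants $C$ may change from line to line. They may depend on the class and on the forgetting factors, but not on $N$, $W$ or the individual network. Intervals of lags consist of integers. We write $q\le p$ if $q$ is obtained by setting some letters of $p$ to zero.

## A Trees on the Line

### A.1 Basic properties

**Lemma 1.** For finite sets $S,S'$ and $j\ge0$:

- (a) $c_\ell(S)\le c_\ell(S\cup S')\le c_\ell(S)+c_\ell(S')$.
- (b) $c_{\ell+1}(j+S)\le j+c_\ell(S)$. In particular, $c_{\ell+1}\le c_\ell$.
- (c) $c_\ell(S)\ge\max S$ when $S\neq\emptyset$.

*Proof.* For (a), prune a tree, or identify the roots of two trees. For (b), translate a tree by $j$ and attach it to a new root. For (c), follow the path to the last leaf. ∎

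**Lemma 2.** Let $S\subset[0,R)$. Let $J$ be the set of positions of the root's children in an optimal tree of height $\ell+1$, with $J=\emptyset$ if $S=\emptyset$. Partition $[0,R)$ into intervals whose left endpoints include $J$. Then
$$c_{\ell+1}(S)\ge\sum_{j\in J}j+\sum_{[a,b)}c_\ell\big((S\cap[a,b))-a\big).$$

*Proof.* The edges at the root have total length at least $\sum_{j\in J}j$. Remove the root.

For an interval $[a,b)$ that meets $S$, keep only the paths to leaves in that interval. Replace each remaining position $v$ by $\max(v,a)$. The top vertices had positions at most $a$, because $J$ misses $(a,b)$. They now all lie at $a$. Identifying them and translating by $-a$ gives a tree of height $\ell$ for $(S\cap[a,b))-a$.

An original edge from $v$ to $v'$ contributes at most the length of the real interval $[v,v']\cap[a,b]$. Over all intervals, these contributions sum to at most $v'-v$. ∎

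### A.2 The number of patterns

We use Kohlbecker's Tauberian theorem [19] in the following form. Let $D$ be the distribution function of a locally finite measure on $[0,\infty)$. If $\log\int e^{-sW}dD(W)\sim\kappa s^{-L}$ as $s\downarrow0$, with $\kappa,L>0$, then $\log D(W)\sim\min_{s>0}(sW+\kappa s^{-L})$ as $W\to\infty$.

**Lemma 3.** As $W\to\infty$,
$$\log D_L(W)\sim(L+1)\,\kappa_L^{1/(L+1)}(W/L)^{L/(L+1)}.$$
Moreover, $c_L(S)\le W$ implies $|S|\le\log_2D_L(W)=O(W^{L/(L+1)})$.

*Proof.* The inequality $2^{|S|}\le D_L(W)$ holds because every subset of $S$ also has cost at most $W$.

For the asymptotics, put $\psi(z)=\log(1+(A-1)e^{-z})$. For $s>0$ and $\mu\ge0$, define
$$Z_\ell(R)=\sum_{S\subset[0,R)}(A-1)^{|S|}e^{-sc_\ell(S)},\qquad F_\ell(\mu)=\sup_{R\in\{0,1,\dots\}}\big(\log Z_\ell(R)-\mu R\big).$$
We prove by induction on $\ell\ge1$ that, for each $\mu\ge0$,
$$\lim_{s\downarrow0}s^\ell F_\ell(\mu)=G_\ell(\mu):=\frac1{\ell!}\int_0^\infty(\psi(z)-\mu)_+^\ell\,dz.\tag{A.1}$$

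The function $F_\ell$ is nonnegative and nonincreasing. Since $Z_\ell(R)\le A^R$ and $\psi\le\log A$, both sides of (A.1) vanish for $\mu\ge\log A$. For $\ell=1$ we have $F_1(\mu)=\sum_{j\ge0}(\psi(sj)-\mu)_+$, so (A.1) follows from convergence of Riemann sums.

Assume (A.1) for $\ell$, and fix $\mu<\log A$ and an integer $n\ge1$. For $0\le k\le n$, set
$$\delta=\frac{\log A-\mu}{n},\qquad\mu_k=\mu+k\delta,\qquad a_k=\lceil F_\ell(\mu_k)/s\rceil.$$
Then $0=a_n\le\dots\le a_0$. Call $[a_k,a_{k-1})$ *region $k$*, with $a_{-1}=\infty$.

*Upper bound.* For $J\subset[0,R)$, let $\mathcal I(J)$ be the partition of $[0,R)$ obtained by cutting at $J$ and at the points $a_k$. Lemma 2 gives
$$Z_{\ell+1}(R)\le\sum_Je^{-s\sum_{j\in J}j}\prod_{I\in\mathcal I(J)}Z_\ell(|I|).$$
For an interval $I$ in region $k$, use $\log Z_\ell(|I|)\le F_\ell(\mu_k)+\mu_k|I|$. The terms $\mu_k|I|$ add up to at most
$$\mu R+\sum_{k=1}^nk\delta(a_{k-1}-a_k)=\mu R+\delta\sum_{k=0}^{n-1}a_k.$$
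If $I$ starts at $j\in J$, then $F_\ell(\mu_k)-sj\le-s(j-a_k)$. There are at most $n+1$ other intervals, and for them we use $F_\ell(\mu_k)\le F_\ell(0)$. The remaining sum over $J$ is at most $\prod_{i\ge0}(1+e^{-si})^{n+1}$. Hence
$$F_{\ell+1}(\mu)\le\delta\sum_{k=0}^{n-1}a_k+(n+1)\Big(F_\ell(0)+\frac1{1-e^{-s}}\Big).\tag{A.2}$$

*Lower bound.* For disjoint intervals $[j_i,j_i+R_i)\subset[0,a_0)$, Lemma 1 gives
$$Z_{\ell+1}(a_0)\ge\prod_ie^{-sj_i}Z_\ell(R_i).$$
Consider a nonempty region $k\ge1$ with $\mu_{k-1}>0$. Then $F_\ell(\mu_{k-1})>0$. Since $\log Z_\ell\le F_\ell(0)<\infty$, this supremum is attained at some $R^*\ge1$, and $\mu_{k-1}R^*\le F_\ell(0)$.

Tile the region with intervals of length $R^*$, leaving fewer than $R^*$ points uncovered. Each starting point $j$ satisfies $sj\le F_\ell(\mu_{k-1})$. Each tile therefore contributes a factor of at least $e^{\mu_{k-1}R^*}$. Leaving all other regions empty, we obtain
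$$\log Z_{\ell+1}(a_0)\ge\sum_{k=1}^n\mu_{k-1}(a_{k-1}-a_k)-nF_\ell(0).$$
Subtracting $\mu a_0$ gives
$$F_{\ell+1}(\mu)\ge\delta\sum_{k=1}^{n-1}a_k-nF_\ell(0).\tag{A.3}$$

Multiply (A.2) and (A.3) by $s^{\ell+1}$ and let $s\downarrow0$. The error terms vanish, and $s^{\ell+1}a_k\to G_\ell(\mu_k)$. As $n\to\infty$, both bounds tend to $\int_\mu^{\log A}G_\ell=G_{\ell+1}(\mu)$. This proves (A.1).

Finally, $F_L(0)=\log\sum_pe^{-sc_L(p)}$ and $G_L(0)=\kappa_L$. Kohlbecker's theorem completes the proof. ∎

## B Weighted Expansions of Networks

For an absolutely convergent expansion $h=\sum_ph_pe_p$, define
$$\|h\|_{\ell,\gamma}=\sum_p|h_p|\,\gamma^{-c_\ell(p)},$$
where zero coefficients contribute zero. The coefficients are unique, because Möbius inversion gives
$$h_p=\sum_{q\le p}(-1)^{|S(p)|-|S(q)|}h(q).\tag{B.1}$$
The norm dominates $\|h\|_\infty$ and is nonincreasing in both $\ell$ and $\gamma$.

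A product $e_pe_q$ is either zero or a feature with support $S(p)\cup S(q)$. Lemma 1 therefore gives
$$\|hh'\|_{\ell,\gamma}\le\|h\|_{\ell,\gamma}\|h'\|_{\ell,\gamma},\qquad\|U^jh\|_{\ell+1,\gamma}\le\gamma^{-j}\|h\|_{\ell,\gamma}.\tag{B.2}$$

**Lemma 4.** Let $\sigma$ be real analytic near a compact interval $I$, and let $\gamma<\gamma'<1$. If $h$ takes values in $I$ and $\|h\|_{\ell,\gamma}\le M$, then
$$\|\sigma(h)\|_{\ell,\gamma'}\le C(\sigma,I,M,\gamma,\gamma',A).$$

*Proof.* If $\ell=0$, then $h$ depends only on $x_0$, and (B.1) suffices. Let $\ell\ge1$.

Choose $r,C_0>0$ such that $\sigma$ is holomorphic and bounded by $C_0$ within distance $r$ of $I$. Choose $R$ with $(\gamma/\gamma')^RM\le r/2$. Write $h=h^\circ+v$, where
$$h^\circ(x)=h(x_0,\dots,x_{R-1},0,0,\dots).$$
Then $h^\circ$ takes values in $I$. The signal $v$ consists of the terms whose support contains a lag of at least $R$. By Lemma 1(c), $\|v\|_{\ell,\gamma'}\le r/2$.

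By (B.1) and $c_\ell\le c_1$, any function $\varphi$ of the first $R$ letters satisfies
$$\|\varphi\|_{\ell,\gamma'}\le C_R\|\varphi\|_\infty,\qquad C_R=(2A)^R(\gamma')^{-R^2}.$$
Apply this to the coefficients in $\sigma(h)=\sum_k\frac{\sigma^{(k)}(h^\circ)}{k!}v^k$. Cauchy's estimate and (B.2) give
$$\|\sigma(h)\|_{\ell,\gamma'}\le\sum_{k\ge0}C_RC_0r^{-k}(r/2)^k=2C_RC_0.\qquad∎$$

**Lemma 5.** Under Assumption 1, $\sup_{f\in\mathcal F_L}\|f\|_{L,\gamma}<\infty$ for every $\gamma\in(\rho,1)$.

*Proof.* Fix $\rho<\gamma_0<\dots<\gamma_H=\gamma$. Consider a signal whose incoming paths have at most $n$ operations and at most $\ell$ memory layers. We show by induction that its $(\ell,\gamma_n)$ norm is at most a constant $M_n\ge1$. For initial signals, $M_0=2AB$ works.

Suppose the arguments of an operation have $(\ell,\gamma_n)$ norm at most $M=M_n$.

- An affine map has norm at most $BM$, and a gate has norm at most $M^2$.
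- An activation is covered by Lemma 4, with $I=I_\sigma\cap[-M,M]$ and $\gamma'=\gamma_{n+1}$.
- By (B.2), a filter has $(\ell+1,\gamma_n)$ norm at most $BM\sum_j(\rho/\gamma_n)^j$.

For attention, expand
$$e^{a_j}U^jh''=\sum_{k\ge0}\frac1{k!}\sum_{i_1,\dots,i_k}w_{i_1}\cdots w_{i_k}\,(h_{i_1}\cdots h_{i_k})\;U^j\big(h'_{i_1}\cdots h'_{i_k}h''\big).$$
Each term contains one delay, so the $(\ell+1,\gamma_n)$ norm is at most $\gamma_n^{-j}Me^{BM^2}$. Summing against $\beta^j$ bounds the numerator. Taking $h''=1$ bounds the denominator. The denominator is also at least $e^{-BM^2}$ pointwise, by its term $j=0$. Lemma 4 for $z\mapsto1/z$, followed by (B.2), bounds the quotient.

None of these bounds depends on the number of arguments. ∎

## C Proof of Theorem 1

We use the following guarantee [18]; see also [4, Section 11.8]. Let $K_N$ be the Gram matrix of vectors $\phi_t$ in a Hilbert space, and let $|y_t|\le1$. For every $\theta$, the predictions in Algorithm 1 satisfy
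$$\sum_{t\le N}(y_t-\tilde y_t)^2\le\sum_{t\le N}(y_t-\langle\theta,\phi_t\rangle)^2+\|\theta\|^2+\log\det(I+K_N).\tag{C.1}$$
Clipping only decreases the left side.

**Regularization error.** By (2), we may take $\phi_t=\big(\sqrt{\pi_\gamma(S(p))}\,e_p(X_t)\big)_p$. A network $f$ corresponds to $\theta_p=f_p/\sqrt{\pi_\gamma(S(p))}$. By (3) and Lemma 5,
$$\|\theta\|^2\le\|f\|_{L,\gamma}^2\le C.$$

**Accumulation error.** Fix $\eta\in(\gamma,1)$ and set $W=\log N/(2\log(\eta/\gamma))$. Split $K_N=K'+K''$ in (2), where $K'$ collects the patterns with $c_L(p)\le W$. Both parts are positive semidefinite.

At a given history, at most one pattern with a given support has a nonzero feature. Hence $\operatorname{tr}K'\le Nm(\gamma)$, and (4) gives $\operatorname{tr}K''\le m(\eta)$. The rank of $K'$ is at most $D_L(W)$. By concavity of $\log\det$,
$$\log\det(I+K_N)\le\log\det(I+K')+\operatorname{tr}K''\le D_L(W)\log\big(1+Nm(\gamma)\big)+m(\eta).$$

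Lemma 3 now gives the claimed bound with $\Gamma_L(\gamma/\eta)$ in place of $\Gamma_L(\gamma)$. The algorithm does not depend on $\eta$, so we may let $\eta\uparrow1$. ∎

## D Proof of Theorem 2

### D.1 One algorithm for all classes

Enumerate the pairs $(L_i,\gamma_i)$ with $\gamma_i\in(0,1)$ rational, in such a way that $L_i\le i$. Expert $i$ predicts $0$ before time $i$. From then on it follows `OPLF` with these parameters, run on all the data.

Combine the experts by exponential weighting, with prior $2^{-i}$ and learning rate $1/8$. The square loss on $[-1,1]$ is $1/8$-exp-concave, so the combined loss exceeds that of expert $i$ by at most $8i\log2$ [4, Section 3.3]. The initial zero predictions cost at most $i$ more.

At time $t$, all experts with $i>t$ have made the same predictions and can be treated as one. Each step therefore takes polynomially many operations. Applying Theorem 1 with rational $\gamma\downarrow\rho$ gives the upper bound $\Gamma_L(\rho)$.

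### D.2 Computing patterns with a network

**Lemma 6.** Let $\chi_1,\dots,\chi_k$ be $\{0,1\}$-valued signals, and let $b_i\in(0,1]$. Under Assumption 2, the signal $(k+1)^{-Ck}\prod_ib_i\chi_i$ can be computed from the signals $b_i\chi_i$ by affine maps, activations and one final affine map. The constant $C$ depends only on $\sigma$.

*Proof.* We first find an interval on which $\sigma^{(k)}$ is not too small. Cauchy's estimates give $|\sigma^{(k)}|\le(k+1)^{Ck}$ inside a fixed complex ellipse with foci $\pm\frac12$. Also,
$$M_k:=\max_{|z|\le1/2}|\sigma^{(k)}(z)|\ge(k+1)^{-Ck}.$$
This is immediate if $\sigma^{(k)}(0)$ is the larger term in Assumption 2. Otherwise, use Taylor's formula and the upper bound on $\sigma^{(k+2)}$. At $z=(k+1)^{-C'k}$, with $C'$ large, they give $|\sigma^{(k)}(z)-\sigma^{(k)}(0)|\ge z|\sigma^{(k+1)}(0)|/2$.

Chebyshev coefficients of a function bounded in an ellipse decay geometrically. Hence a polynomial $P$ of degree at most $n=\lceil Ck\log(k+1)\rceil$ approximates $\sigma^{(k)}$ within $M_k/10$ on $[-\frac12,\frac12]$. Markov's polynomial inequality gives $|P'|\le2.2\,n^2M_k$ there. So $|\sigma^{(k)}|\ge M_k/2$ on an interval of length $1/(10n^2)$ adjacent to a maximizer. This interval contains some $[z_0,z_0+k\delta]\subset[-\frac12,\frac12]$ with $\delta=(k+1)^{-C}$.

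Now form
$$Q=2^{-k}\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\sigma\Big(z_0+\delta\sum_{i\in I}b_i\chi_i\Big).$$
Every affine map here has total absolute weight at most $1$. By the fundamental theorem of calculus,
$$Q=2^{-k}\int_0^{\delta b_1\chi_1}\!\!\cdots\int_0^{\delta b_k\chi_k}\sigma^{(k)}(z_0+z_1+\dots+z_k)\,dz_k\cdots dz_1.$$
Thus $Q=a\prod_i\chi_i$ for a constant $a$. The integrand has constant sign, so $|a|\ge(\delta/2)^k(M_k/2)\prod_ib_i$. Multiplying the final weights by a suitable number in $[-1,1]$ gives the claim. ∎

**Lemma 7.** Under Assumption 2, $\mathcal F_L$ contains every function $\sum_{c_L(p)\le W}\theta_pe_p$ with $\|\theta\|_1\le\varepsilon(W)$, where $\varepsilon(W)=\rho^We^{-o(W)}$.

*Proof.* Let $p$ be a nonempty pattern with $c_L(p)\le W$, and put $n=|S(p)|$. Take an optimal tree with exactly one leaf at each position in $S(p)$. It has at most $Ln$ edges, and each vertex has at most $n$ children.

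Assign the signal $\mathbf 1\{x_0=p_j\}$ to the leaf at $j$. Along an edge of length $i$, apply the filter $\rho^iU^i$. At each internal vertex $v$, apply Lemma 6 to its $k_v$ children. The root then computes
$$\rho^{c_L(p)}\prod_v(k_v+1)^{-Ck_v}\;e_p.$$
Each path has $4L$ operations, of which $L$ are filters.

The coefficient is at least $\rho^W(n+1)^{-CLn}$. By Lemma 3, $n=O(W^{L/(L+1)})$, so this is $\rho^We^{-o(W)}$ uniformly in $p$. One more affine map combines the patterns, and its bias supplies the empty pattern. ∎

### D.3 From features to regret

**Lemma 8.** Let $\varphi_1,\dots,\varphi_D$ depend only on the first $k$ letters. Suppose that:

- the comparator class contains $\sum_i\theta_i\varphi_i$ whenever $\|\theta\|_1\le\varepsilon$, where $\varepsilon\le1$;
- on some $D$ words of length $k$, the evaluation matrix has an inverse with entries in $[-1,1]$.

If $N\ge12kD^5/\varepsilon^2$, then the minimax regret is at least $D/2$.

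*Proof.* Choose the input so that each word occurs as the most recent $k$ letters at least $n=\lfloor N/(kD)\rfloor\ge6D^4/\varepsilon^2$ times. The $N\times D$ design matrix $\Phi$ then satisfies
$$\|\Phi\theta\|_2^2\ge n\|\theta\|_2^2/D^2\ge n\|\theta\|_1^2/D^3.$$

Let the labels be independent uniform signs. Every learner has expected loss at least $N$.

Let $\Pi$ be the orthogonal projection onto the range of $\Phi$, and put $V=\|\Pi y\|_2^2$. Then $\mathbb EV=D$ and $\mathbb EV^2\le D^2+2D\le3D^2$. If $V\le6D$, then $\Pi y=\Phi\theta$ with $\|\theta\|_1\le\varepsilon$. This comparator is admissible and has loss $N-V$. Otherwise the zero comparator has loss $N$. The expected regret is therefore at least
$$\mathbb E\big[V\mathbf 1\{V\le6D\}\big]\ge D-\frac{\mathbb EV^2}{6D}\ge\frac D2.\qquad∎$$

We can now finish the proof of Theorem 2. Fix $\eta\in(0,1)$ and put
$$W=\left\lfloor\frac{(1-\eta)\log N}{2\log(1/\rho)}\right\rfloor.$$
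Use the $D=D_L(W)$ features with $c_L(p)\le W$. By Lemma 1(c), they depend on the first $k=W+1$ letters.

Evaluate these features on the patterns themselves. The resulting matrix has entries $e_p(q)=\mathbf 1\{p\le q\}$. The family of patterns is closed downward by Lemma 1(a), so (B.1) shows that the inverse has entries in $\{0,\pm1\}$.

By Lemmas 3 and 7,
$$12kD^5/\varepsilon(W)^2=N^{1-\eta+o(1)}.$$
Lemma 8 thus gives $\mathcal R_N^*\ge D_L(W)/2$ for large $N$. Apply Lemma 3 and let $\eta\downarrow0$. ∎

## E Further Discussions

### E.1 Proof of Proposition 1

Put $r=\rho/3$ and fix a binary word $w$ of length $k$. We compute a multiple of its indicator on binary inputs in each model.

*ReLU.* One filter computes $z=\sum_{j<k}r^j\mathbf 1\{x_j=1\}$. Its values $z_w$ lie in $[0,\frac32]$ and are separated by at least $r^k$. With $v=(z-z_w)/4$ and $\delta=r^k/4$,
$$\tfrac14\big[(v+\delta)_+-2v_++(v-\delta)_+\big]=\frac{r^k}{16}\mathbf 1\{z=z_w\}.$$

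*Input-dependent transitions.* Use the recursion
$$s_t^{(1)}=\mathbf 1\{u_t=w_1\},\qquad s_t^{(i+1)}=\rho\,\mathbf 1\{u_t=w_{i+1}\}\,s_{t-1}^{(i)}.$$
Then $s_t^{(k)}$ equals $\rho^{k-1}$ if the last $k$ letters spell $w$, and equals zero otherwise.

In both cases Lemma 8 applies with $D=2^k$, $\varepsilon=r^k/16$ and the identity as evaluation matrix. Its condition holds for $k=\lfloor c'\log N\rfloor$ when $c'>0$ is small. The regret is then at least $2^{k-1}$. ∎

### E.2 Proof of Theorem 3

For the lower bound, restrict one input coordinate to $\{0,1\}$ and apply Appendices D.2 and D.3 with $A=2$.

For the upper bound, replace $e_p$ by the Chebyshev products $T_\nu(x)=\prod_{j,i}T_{\nu_{j,i}}(x_{j,i})$. Let $S(\nu)$ be the set of lags used and $|\nu|$ the total degree. Define
$$\omega_\ell(\nu)=c_\ell(S(\nu))+|\nu|,\qquad\|h\|_{\ell,\gamma}=\sum_\nu|h_\nu|\gamma^{-\omega_\ell(\nu)}.$$
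The identity $2T_aT_b=T_{a+b}+T_{|a-b|}$ and Lemma 1 show that (B.2) still holds.

By Lemma 3 with $A=2$, the condition $\omega_L(\nu)\le W$ allows $e^{O(W^{L/(L+1)})}$ supports, each of size $O(W^{L/(L+1)})$. Each entry of $\nu$ is at most $W$. The number of such $\nu$ is therefore
$$D'(W)\le\exp\big(CW^{L/(L+1)}\log W\big)\qquad(W\ge2).\tag{E.1}$$

We next replace Lemma 4. The coefficients of $h$ satisfy both
$$|h_\nu|\le2^{d|S(\nu)|}\|h\|_\infty\qquad\text{and}\qquad|h_\nu|\le\gamma^{\omega_\ell(\nu)}\|h\|_{\ell,\gamma}.$$
For $0<\alpha<\frac12$ and $\ell\le L$, take the geometric mean of these bounds with weights $1-2\alpha$ and $2\alpha$. Summing over $\nu$ gives
$$\|h\|_{\ell,\gamma^\alpha}\le\|h\|_\infty^{1-2\alpha}\|h\|_{\ell,\gamma}^{2\alpha}\sum_\nu2^{d|S(\nu)|}\gamma^{\alpha\omega_\ell(\nu)}.\tag{E.2}$$
The last sum is finite by (E.1) and the bound on support sizes.

Suppose $\|h\|_{\ell,\gamma}\le M$ and $h$ takes values in a fixed compact interval near which $\sigma$ is analytic. Rescale this interval to $[-1,1]$, and let $\bar h$ be the rescaled signal. Then $\sigma(h)=\sum_ka_kT_k(\bar h)$ with $|a_k|\le Ce^{-ck}$.

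We have $\|T_k(\bar h)\|_\infty\le1$. The three-term recurrence gives $\|T_k(\bar h)\|_{\ell,\gamma}\le(1+2\|\bar h\|_{\ell,\gamma})^k$. For small enough $\alpha$, (E.2) then yields $\|T_k(\bar h)\|_{\ell,\gamma^\alpha}\le Ce^{ck/2}$. Hence $\|\sigma(h)\|_{\ell,\gamma^\alpha}\le C$.

Repeat the induction of Lemma 5 with this estimate in place of Lemma 4. It produces some $\gamma\in(\rho,1)$, depending on the class, with $\sup_{f\in\mathcal F_L}\|f\|_{L,\gamma}\le C$.

Set $W=\log N/\log(1/\gamma)$, and run the forecaster of (C.1) on the features $\gamma^{\omega_L(\nu)}T_\nu$ with $\omega_L(\nu)\le W$. Truncating $f$ to these features changes it by at most $C/N$, and hence changes its total loss by $O(1)$. Therefore
$$\mathcal R_N\le C+D'(W)\log\big(1+ND'(W)\big),$$
and (E.1) gives the claimed bound.

Finally, Lemmas 1 and 2 express $c_{\ell+1}$ as a minimum over partitions into intervals. Dynamic programming thus computes $c_L$ on subsets of $[0,W]$ in time polynomial in $W$. The admissible supports are closed downward, so they can be listed by adding one lag at a time. Listing the features and performing each update both take $N^{o(1)}$ arithmetic operations. ∎
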